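\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\G{\mathbb{G}}
\def\T{\mathbb{T}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cM{\mathcal{M}}
\def\cT{\mathcal{T}}
\def\dd{\mathrm{d}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title[Dividend payout and the discount factor]{Recovering a Stochastic Discount Factor\\ from the Optimal Dividend Payout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
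We study the inverse of the optimal dividend problem. The surplus is a Brownian motion with known positive drift and volatility. Dividends paid until ruin are discounted by a continuous, nonincreasing random factor, independent of the surplus, under which a perpetuity has finite price and duration. No Markov property is assumed. Among the factors that never make liquidation optimal, which include all those with a locally bounded short rate, we prove that no strategy is optimal for two different factors, and we recover the factor from the optimal barrier by a monotone iteration. Conversely, every continuous barrier that is adapted to the exogenous information and lies between two positive constants is the optimal barrier of exactly one factor.

In the Cox--Ingersoll--Ross model of Bandini, De Angelis, Ferrari and Gozzi, with discount rates extended to nonzero Radon measures, the map from discount rate to optimal barrier is a homeomorphism onto the set of all lower semicontinuous functions $(0,\infty)\to(0,\infty]$ that are not identically infinite.
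\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Problem}
A firm's surplus is a Brownian motion with drift $\mu>0$ and volatility $\sigma$, and the firm maximizes the expected discounted dividends paid until ruin. Bandini, De Angelis, Ferrari and Gozzi \cite{BDFG} solved this problem for a class of discount rates $\rho(R_t)$, where $\rho$ is nondecreasing and $R$ is an independent Cox--Ingersoll--Ross (CIR) process. The optimal policy keeps the surplus below a barrier $b(R_t)$. When discussing the choice of $\rho$ in \cite[Remark 2.3]{BDFG}, they point out that the form of agents' time preferences is not known.

Payout policies, unlike preferences, can be observed. We therefore ask the questions in the opposite direction. Does the optimal policy determine the discount factor? Which barriers are optimal for some discount factor? Do nearby barriers come from nearby discount rates?

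For a constant rate the answers can be read from an explicit formula. For a stochastic rate, today's barrier depends on the conditional law of all future rates, and it is conceivable that higher rates in some states are exactly offset by lower rates in others. There is no formula for the barrier, and no terminal date from which to argue backwards.

\subsection{Methodology and Results}
We let the exogenous information be an arbitrary filtration $\G$ independent of the surplus. A discount factor is a continuous, nonincreasing, $\G$-adapted process $\Delta=e^{-\Lambda}$ with $\Delta_0=1$ and $\E\int_0^\infty(1+t)\Delta_t\,\dd t<\infty$. The parameters $\mu,\sigma$ and the underlying probability are known. We obtain three results.

\smallskip
\emph{Identification.} Consider discount factors whose optimal barrier is strictly positive, that is, for which liquidation is never optimal. This holds whenever the short rate is locally bounded. If two such factors have a common optimal strategy for a single positive initial surplus, then they coincide (Theorem \ref{thm:unique}). The factor is the limit of a monotone iteration that uses only the barrier, with an error of order $1/n$ in a weighted $L^1$ norm (Theorem \ref{thm:recover}).

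\smallskip
\emph{Existence.} Every continuous $\G$-adapted process lying between two positive constants is the optimal barrier of exactly one discount factor (Theorem \ref{thm:exist}).

\smallskip
\emph{The CIR model.} In the model of \cite{BDFG} we allow $\rho$ to be any nonzero Radon measure on $(0,\infty)$, acting through the local times of $R$. Then $\rho\mapsto b$ is a bijection onto the lower semicontinuous functions $b:(0,\infty)\to(0,\infty]$ with $b\not\equiv\infty$, and it is a homeomorphism from vague convergence to epi-convergence (Theorem \ref{thm:CIR}). If $b$ is finite and $C^2$, then $\rho$ is an ordinary, locally bounded rate function (Proposition \ref{prop:smooth}). Thus every smooth positive curve, however it oscillates, is the optimal barrier of an essentially unique rate function.

\smallskip
The main tool is an equation which links $b$ and $\Lambda$ and does not contain the value function (Theorem \ref{thm:exc}). Put $\lambda=2\mu/\sigma^2$, run the uncontrolled surplus $X$ under its invariant measure $e^{\lambda y}\dd y$, and look at its excursions below the barrier. An excursion that reaches zero loses $1$, and one that returns safely loses the discount accrued meanwhile. The equation says that $e^{\lambda b_t}\dd\Lambda_t$ is the compensator of $\lambda$ times the loss of the excursions starting at time $t$. An increment $\dd\Lambda_s$ has weight $e^{\lambda b_s}$ on the first side. On the second it is felt only by paths with $0<X_s<b_s$, which have weight $e^{\lambda b_s}-1$. This deficit gives uniqueness. The barrier is only required to be lower semicontinuous, and it may take the value $+\infty$.

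\subsection{Related Literature}
The dividend problem goes back to de Finetti \cite{dF}; for its Brownian version see \cite{JS,RS}. Random interest rates are treated in \cite{AGRS,Ei,JP} and in \cite{BDFG}. These papers take the discounting as given. The representation of the marginal value of cash by optimal stopping of a reflected Brownian motion is due to De Angelis and Ekstr\"om \cite{DE} and was extended in \cite{DeA,BDFG}. Our Section \ref{sec:OS} reworks this idea without the Markov property, and Proposition \ref{prop:diff} is an integrated form of the derivative formula \cite[Theorem 5.3]{DE}.

The closest inverse result that we know is that of Kruse and Strack \cite{KS}. For a one-dimensional diffusion on a finite horizon, and under a single crossing condition, they show that a regular deterministic stopping boundary is made optimal by an additive time-dependent transfer. The transfer is explicit and unique up to a constant. Our unknown is multiplicative and random, it appears on both sides of the equation, and the horizon is infinite. Hobson and Klimmek \cite{HK} recover a diffusion from optimal stopping values. In dynamic discrete choice models, where rewards are unknown as well, the discount factor is not identified without further restrictions \cite{MT,AD}. Theorem \ref{thm:CIR} resembles in form the solution of the inverse first-passage problem \cite{An,CCCS,EJ}, from which we borrow the approximation of semicontinuous barriers in Proposition \ref{prop:payoff}. Our use of invariance of domain follows Alexandrov's mapping lemma \cite{Al}.

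\subsection{Plan of the paper}
Section \ref{sec:set} contains the model and the payoff of barrier strategies. Section \ref{sec:OS} treats the direct problem through optimal stopping. The excursion equation is derived in Section \ref{sec:exc}, and the inverse problem is solved in Section \ref{sec:inv}. Section \ref{sec:end} discusses the scope of the results.

\section{Problem Setting and Barrier Strategies}\label{sec:set}

\subsection{Problem Formulation and Assumptions}
A complete probability space carries a Brownian motion $B$ and a filtration $\G=(\cG_t)$ independent of $B$. We assume that $\G$ satisfies the usual conditions and that $\cG_0$ is trivial. Let $\F=(\cF_t)$ be the usual augmentation of the filtration generated by $\G$ and $B$. We write $\E_t=\E[\,\cdot\,|\cG_t]$ and $\E^B=\E[\,\cdot\,|\cG_\infty]$, so that $\E^B$ averages over $B$ only. Fix $\mu,\sigma>0$ and set
\[
\xi_t:=\mu t+\sigma B_t,\qquad \lambda:=2\mu/\sigma^2,\qquad m(\dd y):=e^{\lambda y}\dd y\quad\text{on }\R .
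\]
Positive constants $c,C$ may change from line to line.

\begin{assumption}\label{ass}
A discount factor has the form $\Delta=e^{-\Lambda}$, where $\Lambda$ is finite, continuous, nondecreasing and $\G$-adapted, $\Lambda_0=0$, and $\E\int_0^\infty(1+t)\Delta_t\,\dd t<\infty$.
\end{assumption}

We denote this class by $\cD$ and write $|\dd\Delta|:=-\dd\Delta=\Delta\,\dd\Lambda$. Note that $\Delta_\infty=0$ and $\E\int_0^\infty(1+t)^2|\dd\Delta_t|<\infty$.

A strategy for the initial surplus $z\ge0$ is an $\F$-adapted, nondecreasing, right-continuous process $D$, with $D_{0-}=0$, such that $Z_t:=z+\xi_t-D_t$ is nonnegative up to and including the ruin time $\zeta:=\inf\{t\ge0:Z_t\le0\}$. The solvency level of \cite{BDFG} has been translated to zero. The direct problem is
\[
V(z):=\sup_D\cJ(z,D),\qquad \cJ(z,D):=\E\int_{[0,\zeta]}\Delta_t\,\dd D_t .
\]
A \emph{barrier} is a $\G$-optional process $b$ with values in $[0,\infty]$ and lower semicontinuous paths. It is \emph{positive} if a.s.\ it never vanishes; its paths are then bounded away from zero on bounded intervals. The associated strategy is
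\[
D^b_t:=\sup_{s\le t}\,(z+\xi_s-b_s)^+ ,
\]
which is right-continuous because $\xi-b$ is upper semicontinuous.

\subsection{The Payoff of a Barrier Strategy}
For a starting point $(t,z)\in[0,\infty)^2$ and $s\ge t$ put
\[
X_s:=z+\xi_s-\xi_t,\qquad M_s:=\max_{t\le v\le s}(\xi_t-\xi_v),\qquad \ell_s:=(M_s-z)^+,\qquad K_s:=X_s+\ell_s .
\]
Thus $K$ is $X$ reflected at zero. Given a barrier $b$, let
\[
T:=\inf\{s\ge t:X_s\le0\},\qquad \tau:=\inf\{s\ge t:K_s\ge b_s\}.
\]
We add the superscript $t,z$ when needed. Starting from $(0,z)$, define
\[
P_sf(z):=\E[f(X_s);\,s<T],\qquad Q_sf(z):=\E[e^{\lambda\ell_s}f(K_s)].
\]
Recall that $X$ and $P_s$ are symmetric with respect to $m$, that $P_s1(z)\ge1-e^{-\lambda z}$, and that the density $e^{-\lambda\xi_s}$ reverses the drift of $\xi$.

\begin{lemma}\label{lem:PQ}
Let $s>0$ and $\bar\xi_s:=\max_{v\le s}\xi_v$. Then
\begin{itemize}
\item[(i)] $e^{\lambda z}(Q_s1(z)-1)=\lambda\E[(\bar\xi_s-z)^+]$;
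\item[(ii)] $P_sF(z)=\int_0^zQ_sf(y)\,\dd y$ if $f$ is bounded and Borel and $F(z)=\int_0^zf(y)\,\dd y$;
\item[(iii)] $(Q_sf)'+\lambda Q_sf=P_s(f'+\lambda f)$ a.e.\ if $f$ is bounded and Lipschitz.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $Q_s1(z)-1=\lambda\int_z^\infty e^{\lambda(x-z)}\P(M_s\ge x)\,\dd x$. Reversing the drift gives $e^{\lambda x}\P(M_s\ge x)=\P(\bar\xi_s\ge x)$.

(ii) Let first $F\in C_c^\infty(0,\infty)$. By the method of images, $p(s,z):=P_sF(z)=\E\tilde F(z+\xi_s)$ with $\tilde F(y)=F(y)-e^{-\lambda y}F(-y)$. So $p$ is smooth with bounded derivatives and $p_s=\frac{\sigma^2}2(p_{zz}+\lambda p_z)$. Since $p(s,0)=0$, we get $p_{zz}+\lambda p_z=0$ at $z=0$. By It\^o's formula $e^{\lambda\ell_v}p_z(s-v,K_v)$ is a martingale, whence $p_z=Q_sF'$. A cut-off at infinity and the monotone class theorem give the general case.

(iii) The function $z\mapsto e^{\lambda\ell_s}f(K_s)$ equals $f(z+\xi_s)$ for $z>M_s$ and $e^{\lambda(M_s-z)}f(\xi_s+M_s)$ for $z\le M_s$. Differentiate and take expectations.
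\end{proof}

\begin{proposition}\label{prop:payoff}
If $b$ is a positive barrier and $\Delta\in\cD$, then
\[
\cJ(z,D^b)=\int_0^z\E\big[e^{\lambda\ell_\tau}\Delta_\tau\big]\,\dd y,\qquad\text{where }\ell=\ell^{0,y},\ \tau=\tau^{0,y}.
\]
\end{proposition}

\begin{proof}
Condition on $\cG_\infty$. By monotone convergence it suffices to treat $z>0$, a deterministic $b$, and a deterministic $f\in C_c[0,\infty)$ in place of $\Delta$.

Suppose that $b$ is finite only at $t_1<\dots<t_n$. The payoff from time $t_j$ onwards, as a function of the surplus before the payment at $t_j$, satisfies
\[
F_j(z)=f(t_j)(z-b_{t_j})^++(P_{t_{j+1}-t_j}F_{j+1})(z\wedge b_{t_j}),
\]
without the last term if $j=n$. By Lemma \ref{lem:PQ}(ii),
\[
F_j'=f(t_j)\one_{[b_{t_j},\infty)}+\one_{[0,b_{t_j})}Q_{t_{j+1}-t_j}F'_{j+1}\quad\text{a.e.}
\]
This is the recursion for $\E[e^{\lambda\ell_\tau}f(\tau)]$, and one more application of the lemma on $[0,t_1]$ proves the claim.

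In general, choose times $t_i$ such that the points $(t_i,b_{t_i})$ are dense in the finite part of the graph of $b$, including $t=0$ if $b_0<\infty$. Let $b^n$ equal $b$ at $t_1,\dots,t_n$ and $\infty$ elsewhere. Then $D^{b^n}_s$ increases to a limit in $[D^b_{s-},D^b_s]$. Since $b$ is positive, $D^b$ is constant near its ruin time $\zeta$, and $\xi$ a.s.\ goes below $\xi_\zeta$ immediately after $\zeta$. Hence the ruin times of $D^{b^n}$ decrease to $\zeta$, and the payoffs converge by dominated convergence.

It remains to see that the times $\tau^n$ associated with $b^n$ decrease to $\tau$. This is clear if $\tau\in\{0,\infty\}$. For rationals $0<q<q'$, the variable $K_q+\sup_{s\in[q,q']}(\xi_s-\xi_q-b_s)$ is a.s.\ nonzero, because $K_q$ has a density and is independent of the supremum (compare \cite[Lemma 6.2]{EJ}). If $0<\tau<\infty$, then $K>0$ near $\tau$, so $K_s>b_s$ at times $s$ arbitrarily close to $\tau$. The same strict inequality holds at suitable $t_i$ arbitrarily close to $s$. Thus $\tau^n\downarrow\tau$, and dominated convergence completes the proof.
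\end{proof}

\section{An Auxiliary Optimal Stopping Problem}\label{sec:OS}

Fix $\Delta\in\cD$. For a starting point $(t,z)$ let $G_s:=e^{\lambda\ell_s}\Delta_s$, with $G_\infty=0$. We have
\begin{equation}\label{eq:supG}
\sup_{s\ge t}G_s\le\int_t^\infty e^{\lambda\ell_s}|\dd\Delta_s|=\Delta_t+\int_t^\infty\Delta_s\,\dd e^{\lambda\ell_s}.
\end{equation}
The mean of the middle term is $\E\int_t^\infty Q_{s-t}1(z)|\dd\Delta_s|$, which is finite by Lemma \ref{lem:PQ}(i). Hence $G$ has integrable variation. Define
\[
U_t(z):=\operatorname*{ess\,sup}_{\eta\ge t}\E[G_\eta\,|\,\cF_t],
\]
over $\F$-stopping times. The past of $B$ is independent of everything in this problem, so $U_t(z)$ is $\cG_t$-measurable. By the flow property of $(K,\ell)$, the Snell envelope of $G$ is $S_s=e^{\lambda\ell_s}U_s(K_s)$.

We use the following facts, valid for continuous nonnegative gains with integrable supremum \cite[Appendix D]{KaSh}. The envelope $S$ has a c\`adl\`ag version. A stopping time $\eta$ is optimal if and only if $S_\eta=G_\eta$ and $S_{\cdot\wedge\eta}$ is a martingale. As $\eps\downarrow0$, the times $\inf\{s:(1-\eps)S_s\le G_s\}$ increase to $\inf\{s:S_s=G_s\}$, which is the smallest optimal time.

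\subsection{Basic Properties of $U$ and a Verification Theorem}
We call $b$ a \emph{stopping barrier} for $\Delta$ if $\tau^{t,z}$ attains $U_t(z)$ for all $z\ge0$ and all $t$ in a set $\T\subset[0,\infty)$ that contains $0$ and has countable complement.

\begin{lemma}\label{lem:U}
There is a version of $U$ which is c\`adl\`ag in $t$ and satisfies
\begin{equation}\label{eq:lip}
\Delta_t\le U_t(z')\le U_t(z)\le e^{\lambda(z'-z)}U_t(z'),\qquad z\le z'.
\end{equation}
With $U_{0-}:=U_0$, the process
\[
b^\Delta_t:=\inf\{z\ge0:U_t(z)\wedge U_{t-}(z)=\Delta_t\}
\]
is a stopping barrier for $\Delta$, and its times $\tau^{t,z}$, $t\in\T$, are the smallest optimal ones.
\end{lemma}

\begin{proof}
For fixed arguments, \eqref{eq:lip} follows from $0\le\ell^{t,z}-\ell^{t,z'}\le z'-z$. It implies that $Q_\delta U_s(z)/U_s(z)\to1$ as $\delta\to0$, uniformly in $(s,z,\omega)$. For fixed $t$, the process $s\mapsto Q_{s-t}U_s(z)=\E_s[S_s]$ is a $\G$-supermartingale with right-continuous mean, so it has a c\`adl\`ag version. Using these versions on successive dyadic intervals, we obtain $U_\cdot(z)$ as a locally uniform limit of c\`adl\`ag processes. We do this for rational $z$ and extend by \eqref{eq:lip}.

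The function $U_t(z)\wedge U_{t-}(z)-\Delta_t$ is nonnegative, lower semicontinuous in $(t,z)$ and nonincreasing in $z$. Its zero set is closed and equals $\{z\ge b^\Delta_t\}$, so $b^\Delta$ is a barrier. Let $\T$ be the set of $t$ with $U_t=U_{t-}$ a.s., and start from $t\in\T$. Clearly $\tau\le\inf\{s:S_s=G_s\}$. If $\tau<\infty$, then either $S_\tau=G_\tau$, or $\tau>t$ and $S_{\tau-}=G_\tau$. In both cases $\inf\{s:(1-\eps)S_s\le G_s\}\le\tau$. Let $\eps\downarrow0$.
\end{proof}

We call $b^\Delta$ the \emph{optimal barrier} of $\Delta$, and we let $\cD_+$ be the set of $\Delta\in\cD$ for which it is positive.

\begin{theorem}\label{thm:ver}
For $\Delta\in\cD$ we have $V(z)\le\int_0^zU_0(y)\,\dd y$. For $\Delta\in\cD_+$ equality holds and $D^{b^\Delta}$ is optimal.
\end{theorem}

\begin{proof}
Put $v_t(z):=\int_0^zU_t(y)\,\dd y$. Lemma \ref{lem:PQ}(ii) and the supermartingale property of $S$ give $\E_t[P_\delta v_{t+\delta}(z)]\le v_t(z)$. Moreover $a\Delta_t+v_t(z-a)\le v_t(z)$ for $0\le a\le z$. Hence, if $D$ pays only at multiples of $\delta$, the discounted dividends paid up to $j\delta$ plus $v_{j\delta}(Z_{j\delta})\one_{\{j\delta<\zeta\}}$ form a supermartingale, and $\cJ(z,D)\le v_0(z)$.

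Given any strategy $D$ for $z$, start from $z+\eps$ and postpone each payment made on $[0,\zeta]$ to the next multiple of $\delta$, as far as the surplus allows. The new surplus is at least $\eps$ on $[0,\zeta]$. So, on each path, all these payments are made once $\delta$ is small. Fatou's lemma gives $\cJ(z,D)\le v_0(z+\eps)$, and we let $\eps\downarrow0$. The second claim follows from Proposition \ref{prop:payoff} and Lemma \ref{lem:U}.
\end{proof}

Below we use twice the fact that, for $\Gamma\in\cG_\infty$, the martingale $\P(\Gamma|\cG_t)$ is a.s.\ bounded away from zero on $\Gamma$.

\begin{lemma}\label{lem:pos}
If $\Delta\in\cD$ and $\Lambda_t=\int_0^t\rho_s\,\dd s$, where $\rho$ is progressive with locally bounded paths, then $\Delta\in\cD_+$.
\end{lemma}

\begin{proof}
Let $\eta_n:=\inf\{t:\rho_t>n\}$ and $\Gamma:=\{\eta_n>j+1\}$. For $\delta\le1$ we have $\E M^{0,0}_\delta\ge c\sqrt\delta$. Stopping at $(t+\delta)\wedge\eta_n$ therefore gives
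\[
U_t(0)\ge\Delta_te^{-n\delta}\big(1+c\lambda\sqrt\delta\,\P(\Gamma|\cG_t)\big),\qquad t<j\wedge\eta_n .
\]
By right-continuity this holds simultaneously for all such $t$ and all rational $\delta$. Choosing $\delta$ small, depending on the path, we find $\inf_{t<j}U_t(0)/\Delta_t>1$ on $\Gamma$. Thus $b^\Delta>0$ on $[0,j)$ there. Let $n\to\infty$ and then $j\to\infty$.
\end{proof}

\subsection{The Derivative of $U$ and a Moment Bound}
For any positive barrier $b$ define the $\cG_\infty$-measurable functions
\begin{equation}\label{eq:hw}
h_t(y):=\E^B\big[\Delta_{\tau^{t,y}};\,\tau^{t,y}<T^{t,y}\big],\qquad
w_t(z):=\Delta_t+\lambda e^{-\lambda z}\int_z^\infty(\Delta_t-h_t)\,\dd m .
\end{equation}

\begin{proposition}\label{prop:diff}
If $b$ is a positive stopping barrier for $\Delta$, then $U_t(z)=\E_t[w_t(z)]$ for $t\in\T$ and $z\ge0$.
\end{proposition}

\begin{proof}
Let $\Gamma\in\cG_t$. The function $f(z):=\E[\one_\Gamma U_t(z)]$ is a supremum of convex functions. Let $z>0$ be a point of differentiability and $\tau=\tau^{t,z}$. The convex function $y\mapsto\E[\one_\Gamma e^{\lambda(M_\tau-y)^+}\Delta_\tau]$ lies below $f$ and touches it at $z$, so its left derivative at $z$ is $f'(z)$. That is, $f'(z)=-\lambda\E[\one_\Gamma G_\tau;T\le\tau]$, or
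\[
f'(z)+\lambda f(z)=\lambda\E[\one_\Gamma h_t(z)].
\]
By \eqref{eq:supG}, Lemma \ref{lem:PQ}(i) and dominated convergence,
\[
0\le e^{\lambda z}\big(f(z)-\E[\one_\Gamma\Delta_t]\big)\le\lambda\E\int_t^\infty\E[(\bar\xi_{s-t}-z)^+]\,|\dd\Delta_s|\longrightarrow0\qquad(z\to\infty).
\]
Integrating the differential equation from $z$ to $\infty$ gives $f(z)=\E[\one_\Gamma w_t(z)]$.
\end{proof}

\begin{proposition}\label{prop:mom}
If $b$ is a positive stopping barrier for $\Delta$ and $t\in\T$, then
\[
\E\int_t^\infty e^{\lambda b_s}|\dd\Delta_s|\le C\,\E\int_t^\infty(1+s-t)^2|\dd\Delta_s|<\infty ,
\]
where $C$ depends only on $\mu$ and $\sigma$. In particular $\dd\Lambda$ does not charge $\{b=\infty\}$.
\end{proposition}

\begin{proof}
Start from $(t,z)$. Take $t=t_0<t_1<\cdots$ in $\T$ with $t_j\to\infty$, and put $\tau_j:=\inf\{s\ge t_j:K_s\ge b_s\}$. By optimality $\E[G_{\tau_j}|\cF_{t_j}]\ge G_{t_j}$. The set $O:=\bigcup_j[t_j,\tau_j)$ is the disjoint union of those intervals for which $j=0$ or $\tau_{j-1}<t_j$, and the latter event is in $\cF_{t_j}$. Hence $\E\int_O\dd G\ge0$, which gives
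\[
\E\int_Oe^{\lambda\ell_s}|\dd\Delta_s|\le\E\int_t^\infty\Delta_s\,\dd e^{\lambda\ell_s}.
\]
The set $\{s:K_s<b_s\}$ is open in $[t,\infty)$, so each of its points belongs to $O$ once the mesh is small. Fatou's lemma and \eqref{eq:supG} yield
\[
\E\int_t^\infty P_{s-t}\one_{(0,b_s)}(z)\,|\dd\Delta_s|\le\E\int_t^\infty\big(Q_{s-t}1(z)-1\big)|\dd\Delta_s| .
\]
Integrate against $m(\dd z)$ over $(0,\infty)$. By Lemma \ref{lem:PQ}(i) the integrand on the right becomes $\frac\lambda2\E[\bar\xi_{s-t}^2]$. By symmetry of $P_{s-t}$ the one on the left becomes
\[
\int_0^{b_s}P_{s-t}1\,\dd m\ge\int_0^{b_s}(e^{\lambda y}-1)\,\dd y\ge ce^{\lambda b_s}-C.\qedhere
\]
\end{proof}

\section{The Excursion Equation}\label{sec:exc}

Let $\bP$ be the $\sigma$-finite law of $X=y+\xi$ when $y$ is distributed according to $m$ on $\R$, and let $\bE$ denote its integral. Under $\bP$ each $X_t$ has law $m$ and is independent of the later increments. In particular
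\begin{equation}\label{eq:mass}
\lambda\bP(X_s<a)=e^{\lambda a},\qquad \lambda\bP(0<X_s<a)=e^{\lambda a}-1,\qquad a\in[0,\infty].
\end{equation}
When we integrate with respect to $\bP$, the paths of $b$ and $\Lambda$ are held fixed.

Let $b$ be a positive barrier. An \emph{excursion} is a connected component $(g,d)$ of the open set $\{s>0:X_s<b_s\}$ with $X_g\ge b_g$. It is \emph{safe} if $d<\infty$ and $X>0$ on $[g,d]$. We set $\chi=1$ for safe excursions and $\chi=0$ for the others. For a continuous nondecreasing process $\Lambda$ define a $\cG_\infty$-measurable random measure on $[0,\infty)$ by
\[
N^\Lambda:=\bE\sum_{(g,d)}\big(1-\chi\,e^{-(\Lambda_d-\Lambda_g)}\big)\,\delta_g ,
\]
where $\delta_g$ is the unit mass at $g$. The \emph{excursion equation} is
\begin{equation}\label{eq:exc}
\E\int\varphi_t\,e^{\lambda b_t}\,\dd\Lambda_t=\lambda\,\E\int\varphi_t\,N^\Lambda(\dd t)\qquad\text{for all $\G$-predictable }\varphi\ge0 .
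\end{equation}
We write $A(\dd t):=\Delta_tN^\Lambda(\dd t)$. The next lemma involves no optimality. It will give both the necessity of \eqref{eq:exc} and the existence theorem.

\begin{lemma}\label{lem:key}
Fix paths of $\Delta\in\cD$ and of a positive barrier $b$. Let $t'=t+\delta$ with $0<\delta\le1$, and assume that $w_t(0)$, $w_{t'}(0)$ and $\int_t^{t'}e^{\lambda b}|\dd\Delta|$ are finite. Then, for $z\ge0$,
\begin{equation}\label{eq:key}
e^{\lambda z}\big(w_t-Q_\delta w_{t'}\big)(z)+\lambda A[t,t')=\int_t^{t'}e^{\lambda b_s}|\dd\Delta_s|+\cE(t,t',z),
\end{equation}
where
\begin{gather}
0\le\cE(t,t',z)\le\lambda A[t,t')+Ce^{\lambda z}(\Delta_t-\Delta_{t'}),\label{eq:E1}\\
\cE(t,t',z)\le C_\eps e^{\lambda z}\delta^2\quad\text{if $b\ge z+\eps$ on $[t,t']$}.\label{eq:E2}
\end{gather}
Here $C$ depends only on $\mu,\sigma$, and $C_\eps$ only on $\mu,\sigma,\eps$.
\end{lemma}

\begin{proof}
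\emph{Step 1: a pathwise identity.} Let $d_s:=\inf\{v\ge s:X_v\ge b_v\}$, and let $H_s$ equal $\Delta_{d_s}$ if $X>0$ on $[s,d_s]$ and $0$ otherwise. Then $h_s(y)$ is the mean of $H_s$ given $X_s=y$. Put
\[
\Xi(\dd s):=\sum_{(g,d)}(\Delta_g-\chi\Delta_d)\,\delta_g(\dd s)+\one_{\{X_s\ge b_s\}}|\dd\Delta_s| .
\]
If $X_t>0$ and $T$ is the first zero of $X$ after $t$, then
\begin{equation}\label{eq:path}
H_t-H_{t'}\one_{\{T>t'\}}=\Xi[t,t'\wedge T).
\end{equation}
Indeed, both sides vanish if $d_t\ge t'\wedge T$. Otherwise $H_t=\Delta_{d_t}$. Let $g^*$ be the last time in $[t,t'\wedge T]$ at which $X\ge b$. All excursions between $d_t$ and $g^*$ are safe, so $\Xi[t,g^*)=\Delta_{d_t}-\Delta_{g^*}$. If $g^*=t'$, this is \eqref{eq:path}. If not, one more excursion starts at $g^*$, and it contributes $\Delta_{g^*}-H_{t'}\one_{\{T>t'\}}$.

\emph{Step 2: the action of $Q_\delta$ on $w_{t'}$.} We claim that
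\begin{equation}\label{eq:Qw}
e^{\lambda z}\big(Q_\delta w_{t'}(z)-\Delta_{t'}\big)=\lambda\int_z^\infty(\Delta_{t'}-P_\delta h_{t'})\,\dd m .
\end{equation}
Since $w_{t'}'+\lambda w_{t'}=\lambda h_{t'}$, Lemma \ref{lem:PQ}(iii) shows that the left side has derivative $-\lambda e^{\lambda z}(\Delta_{t'}-P_\delta h_{t'})$. The function $f(z):=e^{\lambda z}(w_{t'}(z)-\Delta_{t'})$ is bounded and vanishes at infinity, and the left side of \eqref{eq:Qw} equals
\[
\E^B\big[e^{-\lambda\xi_\delta}f(K^{0,z}_\delta)\big]+\Delta_{t'}e^{\lambda z}(Q_\delta1(z)-1).
\]
This tends to zero as $z\to\infty$, which proves the claim.

\emph{Step 3: proof of \eqref{eq:key}.} Take the mean of \eqref{eq:path} for the path started at $(t,y)$ and rearrange it so that all terms are nonnegative:
\begin{multline*}
\big(\Delta_t-h_t(y)\big)+\E^B\!\!\sum_{t\le g<t'\wedge T}\!\!(\Delta_g-\chi\Delta_d)\\
=\big(\Delta_{t'}-P_\delta h_{t'}(y)\big)+\int_t^{t'}\E^B\big[\one_{\{X_s<b_s\}\cup\{T\le s\}}\big]\,|\dd\Delta_s| .
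\end{multline*}
Integrate against $\lambda m(\dd y)$ over $(z,\infty)$ and add the identity $e^{\lambda z}\Delta_t=e^{\lambda z}\Delta_{t'}+\lambda\bP(X_t\le z)(\Delta_t-\Delta_{t'})$. With $E_s:=\{X_t\le z\}\cup\{\min_{[t,s]}X\le0\}$, formulas \eqref{eq:hw} and \eqref{eq:Qw} give
\begin{multline*}
e^{\lambda z}w_t(z)+\lambda\bE\sum_{t\le g<t'}(\Delta_g-\chi\Delta_d)(1-\one_{E_g})\\
=e^{\lambda z}Q_\delta w_{t'}(z)+\lambda\int_t^{t'}\bP\big(E_s\cup\{X_s<b_s\}\big)|\dd\Delta_s| .
\end{multline*}
By \eqref{eq:mass}, $\lambda\bP(E_s\cup\{X_s<b_s\})=e^{\lambda b_s}+\lambda\bP(E_s\cap\{X_s\ge b_s\})$. So \eqref{eq:key} holds with
\[
\cE(t,t',z):=\lambda\bE\int_{[t,t')}\one_{E_s}\,\Xi(\dd s).
\]

\emph{Step 4: the bounds.} Let $M:=\max_{s\in[t,t']}(X_t-X_s)$. Each $E_s$ is contained in $\{X_t\le z+M\}$, and $\lambda\bP(X_t\le z+M)=e^{\lambda z}\E e^{\lambda M}$. This gives \eqref{eq:E1}.

Now let $b\ge z+\eps$ on $[t,t']$. The measure $\Xi$ lives on $\{X\ge b\}$, and by \eqref{eq:path} it gives mass at most $1$ to any interval on which $X>0$. If a maximal such interval in $[t,t')$ carries mass of $\one_{E_s}\Xi(\dd s)$, then $X$ rises on it from a level at most $z$ to the level $z+\eps$. Hence
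\[
\cE(t,t',z)\le e^{\lambda z}\E[\nu e^{\lambda M}],
\]
where $\nu$ is the largest number of non-overlapping subintervals of $[t,t']$ over which $X$ increases by $\eps$. By the strong Markov property $\P(\nu\ge n)\le\P(\nu\ge1)^n$, and $\P(\nu\ge1)=O(\delta^4)$ by Gaussian tail bounds. The Cauchy--Schwarz inequality gives \eqref{eq:E2}. Taking $z=0$, we also see that $A[t,t')$ is finite.
\end{proof}

\begin{theorem}\label{thm:exc}
If $b$ is a positive stopping barrier for $\Delta=e^{-\Lambda}\in\cD$, then \eqref{eq:exc} holds.
\end{theorem}

\begin{proof}
Fix $t<t'$ in $\T$ and $\Gamma\in\cG_t$. Take a sequence of partitions $(t_j)$ of $[t,t']$ by points of $\T$, with mesh at most $1$ and tending to zero. By Propositions \ref{prop:diff} and \ref{prop:mom}, Lemma \ref{lem:key} applies a.s.\ on each subinterval. With $z=0$ it gives
\begin{equation}\label{eq:sum}
\sum_jI_j+\Big(\lambda A[t,t')-\sum_j\cE_j\Big)=\int_t^{t'}e^{\lambda b}|\dd\Delta|,
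\end{equation}
where $I_j:=w_{t_j}(0)-Q_{t_{j+1}-t_j}w_{t_{j+1}}(0)$ and $\cE_j:=\cE(t_j,t_{j+1},0)$.

Consider the stopping problem started at $(t_j,0)$. Proposition \ref{prop:diff} gives $\E[\one_\Gamma I_j]=\E[\one_\Gamma(S_{t_j}-S_{t_{j+1}})]\ge0$. Since $S_{\cdot\wedge\tau}$ is a martingale, $S_\tau=G_\tau$ and $S\ge G$,
\[
\E[\one_\Gamma I_j]\le\E\Big[(\Delta_{t_j}-\Delta_{t_{j+1}})\,\E^B\big[e^{\lambda\ell_\tau};\,\tau<t_{j+1}\big]\Big].
\]
The inner expectation is at most $Q_11(0)$. It tends to zero uniformly in $j$, a.s., because $b$ is bounded away from zero on $[t,t']$. Hence $\sum_j\E[\one_\Gamma I_j]\to0$.

By \eqref{eq:E2}, $\sum_j\cE_j\to0$ a.s. By \eqref{eq:E1}, the bracket in \eqref{eq:sum} lies between $-C$ and $\lambda A[t,t')$. Fatou's lemma, with $\Gamma=\Omega$, shows that $\E A[t,t')<\infty$. Dominated convergence then gives
\[
\lambda\E\big[\one_\Gamma A[t,t')\big]=\E\Big[\one_\Gamma\int_t^{t'}e^{\lambda b}|\dd\Delta|\Big].
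\]
Letting $t'\downarrow t$ shows that $A$ has a.s.\ no atom at a given point of $\T$. So two finite measures agree on the rectangles $\Gamma\times(t,t']$ and vanish at time zero. They therefore agree on the predictable $\sigma$-field. Integrating $\varphi/\Delta$ gives \eqref{eq:exc}.
\end{proof}

\section{Solution to the Inverse Problem}\label{sec:inv}

\subsection{Recovery and Uniqueness}
Fix a positive barrier $b$. For continuous, nondecreasing, $\G$-adapted processes starting at zero, write $\Lambda'\preceq\Lambda''$ if $\Lambda''-\Lambda'$ is nondecreasing. Let $\cT\Lambda'$ be the process of this kind, when it exists, for which $\int_0^\cdot e^{\lambda b}\,\dd(\cT\Lambda')$ is finite and
\[
\E\int\varphi\,e^{\lambda b}\,\dd(\cT\Lambda')=\lambda\E\int\varphi\,\dd N^{\Lambda'}\qquad\text{for all predictable }\varphi\ge0 .
\]
It is unique, by uniqueness of dual predictable projections. The map $\cT$ depends only on $b$. It preserves $\preceq$, because $N^{\Lambda'}$ increases with the increments of $\Lambda'$. Equation \eqref{eq:exc} reads $\cT\Lambda=\Lambda$. We consider the iteration
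\begin{equation}\label{eq:iter}
\Lambda^{(0)}:=0,\qquad\Lambda^{(n+1)}:=\cT\Lambda^{(n)} .
\end{equation}

\begin{theorem}\label{thm:recover}
Let $b$ be a positive stopping barrier for $\Delta=e^{-\Lambda}\in\cD$. Then \eqref{eq:iter} is well defined, $\Lambda^{(n)}\uparrow\Lambda$ a.s., and
\[
\E\int_0^\infty\Delta\,\dd(\Lambda-\Lambda^{(n)})\le\frac1{n+1}\,\E\int_0^\infty e^{\lambda b}|\dd\Delta|<\infty .
\]
In particular, a positive barrier is a stopping barrier for at most one $\Delta\in\cD$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:exc}, $\cT\Lambda=\Lambda$. If $\Lambda'\preceq\Lambda$, then $N^{\Lambda'}\le N^\Lambda$. The Radon--Nikodym theorem on the predictable $\sigma$-field gives $\cT\Lambda'=\int_0^\cdot\psi\,\dd\Lambda$ with $0\le\psi\le1$. Hence the iterates exist and $\Lambda^{(n)}\preceq\Lambda^{(n+1)}\preceq\Lambda$.

Put $F^n:=\Lambda-\Lambda^{(n)}$. Unsafe excursions contribute equally to $N^\Lambda$ and $N^{\Lambda^{(n)}}$. For a safe excursion,
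\[
\Delta_g\Big(e^{-(\Lambda^{(n)}_d-\Lambda^{(n)}_g)}-e^{-(\Lambda_d-\Lambda_g)}\Big)=e^{-\Lambda^{(n)}_d}\int_g^de^{-F^n_s}\,\dd F^n_s\le\int_g^d\Delta_s\,\dd F^n_s .
\]
Safe excursions are disjoint subsets of $\{s:0<X_s<b_s\}$. Therefore \eqref{eq:mass} gives
\[
\E\int e^{\lambda b}\Delta\,\dd F^{n+1}=\lambda\E\int\Delta\,\dd\big(N^\Lambda-N^{\Lambda^{(n)}}\big)\le\E\int(e^{\lambda b}-1)\Delta\,\dd F^n .
\]
All these terms are finite by Proposition \ref{prop:mom}. Summing over $n$,
\[
\sum_{n\ge0}\E\int\Delta\,\dd F^n\le\E\int e^{\lambda b}|\dd\Delta| .
\]
The summands are nonincreasing in $n$, which gives the estimate. Convergence follows from $\Delta_tF^n_t\le\int\Delta\,\dd F^n$. The last claim holds because the iterates depend only on $b$.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $\Delta^1,\Delta^2\in\cD_+$. If, for some $z>0$, one strategy is optimal for both, then $\Delta^1$ and $\Delta^2$ are indistinguishable.
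\end{theorem}

\begin{proof}
Let $\Delta:=(\Delta^1+\Delta^2)/2\in\cD$. Let $U$, $V$ and $b=b^\Delta$ refer to $\Delta$, let $U^i,V^i$ refer to $\Delta^i$, and put $\bar U:=(U^1+U^2)/2\ge U$. Using the common optimal strategy and Theorem \ref{thm:ver},
\[
\int_0^z\bar U_0(y)\,\dd y=\tfrac12\big(V^1(z)+V^2(z)\big)\le V(z)\le\int_0^zU_0(y)\,\dd y .
\]
By continuity $\bar U_0(0)=U_0(0)$. Hence the time $\tau=\tau^{0,0}$ associated with $b$ is optimal for both $\Delta^1$ and $\Delta^2$.

We use the following support property. For any positive barrier $a$ and $t>0$, conditionally on $\cG_\infty$, the process $K^{0,0}$ has positive probability of staying below $a$ on $[0,t]$ and ending in any given open subinterval of $(0,a_t)$. Indeed, by lower semicontinuity there is a continuous nonnegative path from $0$ that does so and keeps a positive distance from $a$, and the reflection map is continuous.

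By Lemma \ref{lem:U}, $\tau$ is at least the hitting time of the positive barrier $b^{\Delta^1}$. So $\P(\tau>t|\cG_\infty)>0$ for all $t$. Since $b_t=0$ would force $\tau\le t$, the barrier $b$ is positive.

The optimality of $\tau$ in all three problems gives $\bar U_t(K_t)=U_t(K_t)$ a.s.\ on $\{t<\tau\}$. For $t>0$, the support property and continuity show that $\bar U_t=U_t$ on the closure of $[0,b_t)$. If also $t\in\T$ and $b_t<\infty$, then $\bar U_t(b_t)=\Delta_t$, and by \eqref{eq:lip} the equality extends to $[0,\infty)$. By right-continuity, $\bar U=U$ everywhere. Thus every time that attains $U_t(y)$ attains both $U^1_t(y)$ and $U^2_t(y)$. So $b$ is a positive stopping barrier for $\Delta^1$ and $\Delta^2$, and Theorem \ref{thm:recover} applies.
\end{proof}

\subsection{Existence}

\begin{theorem}\label{thm:exist}
Let $b$ be continuous and $\G$-adapted, with $\underline b\le b\le\bar b$ for constants $0<\underline b\le\bar b<\infty$. Then there is exactly one $\Delta\in\cD$ with $b^\Delta=b$.
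\end{theorem}

\begin{proof}
Uniqueness follows from Lemma \ref{lem:U} and Theorem \ref{thm:recover}.

\emph{Step 1: a solution of \eqref{eq:exc}.} We claim that there are constants $\kappa>0$ and $\vartheta<1$ such that, for every continuous nondecreasing $\Lambda$,
\begin{equation}\label{eq:apriori}
\lambda\int e^{-\kappa t}N^\Lambda(\dd t)\le C+\vartheta\int e^{-\kappa t}e^{\lambda b_t}\,\dd\Lambda_t .
\end{equation}
Since $b$ is bounded, unsafe excursions reach zero, $\bP$-a.e. The number of those starting in $[j,j+1)$ is at most one plus the number of downcrossings of $[0,\underline b]$ in that interval, and it vanishes unless $X$ visits $(-\infty,\bar b]$ there. Its $\bP$-integral is bounded uniformly in $j$, which accounts for $C$.

A safe excursion contributes at most $\int_g^de^{-\kappa s}e^{\kappa(s-g)}\,\dd\Lambda_s$. Given $X_s=y$, the path run backwards from $s$ is again a Brownian motion with drift $\mu$, and $s-g$ is at most its exit time $\eta$ from $(0,\bar b)$. By \eqref{eq:mass} we obtain \eqref{eq:apriori} with
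\[
\vartheta=(1-e^{-\lambda\bar b})\sup_{0<y<\bar b}\E e^{\kappa\eta},
\]
and $\vartheta<1$ for small $\kappa$.

As $b$ is continuous, an excursion can start at $t$ only if $X_t=b_t$, which is a $\bP$-null event. So $N^\Lambda$ has no atoms, and its dual predictable projection is continuous. By \eqref{eq:apriori}, the iterates \eqref{eq:iter} exist and $\E\int e^{-\kappa t}e^{\lambda b_t}\,\dd\Lambda^{(n)}_t\le C/(1-\vartheta)$. They increase in the order $\preceq$, so they converge locally uniformly to a finite continuous process $\Lambda$. It solves \eqref{eq:exc} by monotone convergence.

\emph{Step 2: $\Delta:=e^{-\Lambda}$ belongs to $\cD$.} Paths with $X_t>\bar b$ that reach zero before $t+1$ have an unsafe excursion starting in $(t,t+1)$. So $N^\Lambda(t,t+1]\ge c$. Equation \eqref{eq:exc} with $\varphi=\Delta\one_{(t,t+1]}$ gives $e^{\lambda\bar b}\E[\Delta_t-\Delta_{t+1}]\ge\lambda c\,\E\Delta_{t+1}$. Hence $\E\Delta_t$ decays exponentially.

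\emph{Step 3: identification of $U$.} Define $w$ by \eqref{eq:hw} and put $\bar w_t:=\E_t[w_t]$. Since $h_t=\Delta_t$ on $[b_t,\infty)$,
\begin{equation}\label{eq:wb}
\Delta_t\le\bar w_t(z)\le e^{\lambda(b_t-z)^+}\Delta_t .
\end{equation}
By \eqref{eq:key} and \eqref{eq:exc},
\[
\bar w_t(z)-\E_t[Q_\delta\bar w_{t+\delta}(z)]=e^{-\lambda z}\E_t[\cE(t,t+\delta,z)]\ge0 .
\]
Start from $(t,z)$ and let $t_j:=t+j\delta$, with $1/\delta$ an integer. Then $Y_s:=e^{\lambda\ell_s}\bar w_s(K_s)$ is an $\F$-supermartingale along this grid, and it dominates $G$. Approximating stopping times from above gives $\bar w_t(z)\ge U_t(z)$.

For the converse, fix $\eps>0$ and $n\in\mathbb N$. Let $\eta$ be the first grid time at which $K\ge b-2\eps$, capped at $t+n$. Then
\[
\E[Y_t-Y_\eta]=\E\sum_{t_j<\eta}e^{\lambda(\ell_{t_j}-K_{t_j})}\cE(t_j,t_{j+1},K_{t_j}).
\]
As $\delta\to0$ the sum tends to zero a.s., by \eqref{eq:E2} and the continuity of $b$. By \eqref{eq:E1} it is dominated by $e^{\lambda\ell_{t+n}}(\lambda A[t,t+n)+C)$, which is integrable by independence. Moreover $Y_\eta\le e^{2\lambda\eps}G_\eta+e^{\lambda\bar b}G_{t+n}$ by \eqref{eq:wb}. Hence
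\[
\E\bar w_t(z)\le e^{2\lambda\eps}\E U_t(z)+e^{\lambda\bar b}\E G_{t+n}.
\]
Letting $n\to\infty$ and $\eps\to0$, we conclude that $\bar w_t(z)=U_t(z)$ a.s.

\emph{Step 4: $b^\Delta=b$.} By \eqref{eq:wb} and right-continuity, $U_t(b_t)=\Delta_t$ for all $t$, so $b^\Delta\le b$. Fix rationals $0\le q<q'<q''$ and $0\le z<z'$, and let $\Gamma:=\{b>z'\text{ on }[q,q'']\}$. A path started from $y\in(z,z')$ has positive probability of reaching $0$ before $z'$ and within time $q''-q'$. Hence $w_t(z)\ge(1+c\one_\Gamma)\Delta_t$ for $t\in[q,q']$, and
\[
U_t(z)\ge\big(1+c\,\P(\Gamma|\cG_t)\big)\Delta_t\qquad\text{for all }t\in[q,q').
\]
On $\Gamma$ it follows that $b^\Delta_t>z$ for $t\in(q,q')$, and for $t=0$ if $q=0$. By continuity of $b$, this proves $b^\Delta\ge b$.
\end{proof}

\subsection{The CIR Model}
As in \cite{BDFG}, let
\[
\dd R_t=k(\theta-R_t)\,\dd t+\gamma\sqrt{R_t}\,\dd W_t,\qquad R_0=r>0,\qquad k,\theta,\gamma>0,\quad 2k\theta\ge\gamma^2,
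\]
where the Brownian motion $W$ is independent of $B$ and generates $\G$. Let $L^x_t$ be the jointly continuous occupation density of $R$ with respect to Lebesgue measure. We use the following standard facts. The process $R$ stays in $(0,\infty)$, and its hitting times have exponential moments, locally uniformly in the starting point. If $\mathsf s$ is a scale function, then $\mathsf s(R)$ is a time-changed Brownian motion, whose local time at $\mathsf s(x)$ is a positive continuous function of $x$ times $L^x$. In particular $L^x_t>0$ in the interior of the range of $R$ on $[0,t]$, by the Ray--Knight theorems. See \cite[Chapters VI, VII and XI]{RY} for these properties of local times.

Let $\cM$ be the set of nonzero Radon measures on $(0,\infty)$, with the vague topology. For $\rho\in\cM$ put
\[
\Lambda^\rho_t:=\int L^x_t\,\rho(\dd x),\qquad u^\rho(r,z):=\sup_\eta\E_r\big[e^{\lambda\ell^{0,z}_\eta-\Lambda^\rho_\eta}\big],\qquad b^\rho(r):=\inf\{z\ge0:u^\rho(r,z)=1\}.
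\]
If $\rho(\dd x)=\rho(x)\,\dd x$, then $\Lambda^\rho_t=\int_0^t\rho(R_s)\,\dd s$. For the rate functions allowed in \cite{BDFG}, $u^\rho$ and $b^\rho$ are the stopping value and the free boundary of that paper.

Let $\cB$ be the set of lower semicontinuous $b:(0,\infty)\to(0,\infty]$ with $b\not\equiv\infty$. We equip it with epi-convergence, which is metrizable \cite[Chapter 7]{RW}. Thus $b_n\to b$ means that, for each $r$, we have $\liminf b_n(r_n)\ge b(r)$ for every sequence $r_n\to r$, and $\limsup b_n(r_n)\le b(r)$ for some such sequence.

\begin{lemma}\label{lem:CIR1}
The following hold.
\begin{itemize}
\item[(i)] Let $J,J'\subset(0,\infty)$ be compact and $c>0$. There are $C,\kappa>0$ such that $\E_re^{-\Lambda^\rho_t}\le Ce^{-\kappa t}$ and $u^\rho(r,z)\le C$ whenever $\rho(J)\ge c$ and $r\in J'$. In particular $e^{-\Lambda^\rho}\in\cD$.
\item[(ii)] If $\rho$ ranges over a vaguely bounded subset of $\cM$, the functions $\log u^\rho$ are locally equicontinuous.
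\item[(iii)] If $\rho_n\to\rho$ in $\cM$, then $u^{\rho_n}\to u^\rho$ locally uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $0<a<a'$ with $J\cup J'\subset(a,a')$ and consider the successive round trips of $R$ from $a$ to $a'$ and back. They are i.i.d., and their durations, as well as the time at which the first one starts, have exponential moments. So, for small $\eps$, the probability that fewer than $\eps t$ trips are completed by time $t$ is exponentially small. Each trip increases $\Lambda^\rho$ by at least $c$ times the minimum over $J$ of the local time gained during the trip. These minima are i.i.d.\ and positive. This gives the first bound, and the second follows from \eqref{eq:supG}.

(ii) Starting from $r'$, wait until the hitting time $\eta$ of $r$ and then use the rule that is optimal for $(r,z)$. This gives
\[
u^\rho(r',z)\ge u^\rho(r,z)\,\E_{r'}\big[e^{-\Lambda^\rho_\eta-\lambda|K_\eta-z|}\big].
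\]
Let $|r-r'|\to0$ within a compact set. Then $\eta$, $\sup_xL^x_\eta$ and the oscillation of $R$ on $[0,\eta]$ tend to zero in probability, and $|K_\eta-z|\le2\max_{s\le\eta}|\xi_s|$. So the expectation tends to $1$, uniformly in $\rho$ and $z$. Equicontinuity in $z$ follows from \eqref{eq:lip}.

(iii) By (ii), pointwise convergence suffices. We have
\[
|u^{\rho_n}-u^\rho|(r,z)\le\E_r\sup_se^{\lambda\ell_s}\big|e^{-\Lambda^{\rho_n}_s}-e^{-\Lambda^\rho_s}\big| .
\]
Since $L^\cdot_s$ is continuous with compact support, $\Lambda^{\rho_n}\to\Lambda^\rho$ pointwise, and locally uniformly by monotonicity. This handles $s\le t$. As in \eqref{eq:supG}, the part $s\ge t$ is bounded by two terms of the form $\E_r\int_t^\infty Q_s1(0)|\dd\Delta_s|$. By (i) these are small for large $t$, uniformly in $n$.
\end{proof}

For $\Delta=e^{-\Lambda^\rho}$ the Markov property gives $U_t(z)=\Delta_tu^\rho(R_t,z)$, which is continuous in $t$. Hence $b^\Delta_t=b^\rho(R_t)$. The next lemma shows that $\Delta\in\cD_+$, so reflection at $b^\rho(R)$ is optimal by Theorem \ref{thm:ver}.

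\begin{lemma}\label{lem:CIR2}
For $\rho\in\cM$ we have $b^\rho\in\cB$. Moreover $b^\rho<\infty$ $\rho$-a.e., and $b^\rho=\infty$ outside the support of $\rho$.
\end{lemma}

\begin{proof}
Lower semicontinuity follows from the continuity of $u^\rho$. To prove positivity, start from $(r,0)$. Let $\eta$ be the exit time of $R$ from a compact neighbourhood of $r$, and let $\eta_\delta:=\eta\wedge\inf\{s\ge\delta:R_s=r\}$. The process $|\mathsf s(R)-\mathsf s(r)|$ is a bounded martingale between $\delta\wedge\eta$ and $\eta_\delta$. So Tanaka's formula gives, uniformly in $x$,
\[
\E L^x_{\eta_\delta}\le C\,\E|\mathsf s(R_{\eta_\delta})-\mathsf s(r)|=C\,\E|\mathsf s(R_{\delta\wedge\eta})-\mathsf s(r)|\le C\sqrt\delta .
\]
Thus $\E\Lambda^\rho_{\eta_\delta}\le C\sqrt\delta$. By independence, $\E\ell_{\eta_\delta}\ge c\,\E\sqrt{\eta_\delta\wedge1}$. As $\delta\to0$, $\eta_\delta/\delta$ converges in law to the first zero after time $1$ of a standard Brownian motion. That variable has tail $\frac2\pi\arcsin(t^{-1/2})$, so its square root is not integrable. By Fatou's lemma $\E\ell_{\eta_\delta}/\sqrt\delta\to\infty$. For small $\delta$, Jensen's inequality gives $u^\rho(r,0)\ge\exp(\lambda\E\ell_{\eta_\delta}-\E\Lambda^\rho_{\eta_\delta})>1$. Hence $b^\rho(r)>0$.

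Proposition \ref{prop:mom} now gives $\int e^{\lambda b^\rho(x)}\,\E_r[\int\Delta\,\dd L^x]\,\rho(\dd x)<\infty$. The expectation is positive for every $x$, so $b^\rho<\infty$ $\rho$-a.e., and $b^\rho\not\equiv\infty$. Finally, if $\rho$ vanishes on the neighbourhood above, then $u^\rho(r,z)\ge\E e^{\lambda\ell^{0,z}_\eta}>1$ for every $z$.
\end{proof}

\begin{theorem}\label{thm:CIR}
The map $\rho\mapsto b^\rho$ is a homeomorphism from $\cM$ onto $\cB$.
\end{theorem}

\begin{proof}
For a sequence $(\rho_n)$ we write $b_n=b^{\rho_n}$ and $u_n=u^{\rho_n}$.

\emph{Step 1: injectivity.} If $b^\rho=b^{\rho'}$, then $\Lambda^\rho=\Lambda^{\rho'}$ by Theorem \ref{thm:recover}. Integrating functions of $R$ gives $L^x_t\rho(\dd x)=L^x_t\rho'(\dd x)$ for all $t$. On any compact set $L^\cdot_t>0$ for large $t$, so $\rho=\rho'$.

\emph{Step 2: continuity.} Let $\rho_n\to\rho$. If $z<b^\rho(r)$ and $r_n\to r$, then $u_n(r_n,z)>1$ for large $n$ by Lemma \ref{lem:CIR1}(iii). Hence $\liminf b_n(r_n)\ge b^\rho(r)$.

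Suppose that the other half of epi-convergence fails at $r$. Then there are a neighbourhood $J$ of $r$ and numbers $b^\rho(r)<z<z'$ such that $b_n>z'$ on $J$ along a subsequence. By Proposition \ref{prop:diff} with $t=0$,
\[
u_n(r,z)-1\ge\lambda\int_z^{z'}\P_r\big(X^{0,y}\text{ hits $0$ before it hits $z'$ and before $R$ leaves }J\big)\,\dd y .
\]
The right side is positive and does not depend on $n$. So $u^\rho(r,z)>1$, contradicting $z>b^\rho(r)$.

\emph{Step 3: the range is closed and the inverse is continuous.} Suppose that $b_n\to b\in\cB$. We show that $(\rho_n)$ is relatively compact in $\cM$.

First, no subsequence tends vaguely to zero. Otherwise take $r$ with $b(r)<\infty$, put $z=b(r)+1$, and choose $r_n\to r$ with $u_n(r_n,z)=1$ for large $n$. Along the subsequence, Lemma \ref{lem:CIR1}(ii) gives $u_n(r,z)\to1$. But stopping at time $1$ gives $\liminf u_n(r,z)\ge Q_11(z)>1$. It follows by a diagonal argument that $\inf_n\rho_n(J)>0$ for some compact $J$. By Lemma \ref{lem:CIR1}(i), the $u_n$ are locally uniformly bounded.

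Second, $(\rho_n)$ is vaguely bounded. Otherwise there are a subsequence and a point $r$ such that the $\rho_n$-mass of every neighbourhood of $r$ tends to infinity. Since $b(r)>0$, there is $\eps\in(0,r)$ such that $b_n>\eps$ on $[r-\eps,r+\eps]$ for large $n$. Start $(R,X)$ from $(r,\eps/2)$ and let $\eta$ be its exit time from $(r-\eps,r+\eps)\times(0,\eps)$. The martingale property gives
\[
1\le u_n(r,\eps/2)=\E\big[e^{-\Lambda^{\rho_n}_\eta}u_n(R_\eta,X_\eta)\big]\le C\,\E e^{-\Lambda^{\rho_n}_\eta}.
\]
The right side tends to zero along the subsequence, because $L^\cdot_\eta$ is a.s.\ bounded away from zero near $r$. This is a contradiction.

Thus $(\rho_n)$ is relatively compact in $\cM$. By Step 2 every limit point $\rho$ satisfies $b^\rho=b$, and by Step 1 there is only one. So $b$ is in the range and $\rho_n\to\rho$.

\emph{Step 4: surjectivity.} Fix $r_1<\dots<r_p$. For $a\in(0,\infty)^p$, Lemma \ref{lem:CIR2} shows that the barrier of $\sum_ia_i\delta_{r_i}$ is finite exactly at $r_1,\dots,r_p$. Let $\Phi(a)\in(0,\infty)^p$ be the vector of its values there. For barriers of this kind, epi-convergence is convergence of these vectors. By Steps 1 and 2, $\Phi$ is injective and continuous, so its image is open by invariance of domain.

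The image is also closed in $(0,\infty)^p$. Indeed, if $\Phi(a^n)$ converges in $(0,\infty)^p$, then by Step 3 the measures converge to a measure carried by $\{r_1,\dots,r_p\}$ whose barrier is finite at each $r_i$. By Lemma \ref{lem:CIR2} all its masses are positive. Since $(0,\infty)^p$ is connected, $\Phi$ is onto.

So the range contains every element of $\cB$ that is finite at only finitely many points. These are dense in $\cB$: given $b$, choose points $(r_i,b(r_i))$ dense in the finite part of its graph, and let $b_n$ equal $b$ at $r_1,\dots,r_n$ and $\infty$ elsewhere. Then $b_n\to b$. By Step 3 the range is all of $\cB$.
\end{proof}

We close by showing that smooth barriers come from ordinary rate functions.

\begin{proposition}\label{prop:smooth}
If $b=b^\rho$ is finite and $C^2$ on an open interval $I$, then $\rho$ has a locally bounded density on $I$. Hence every $C^2$ function $b:(0,\infty)\to(0,\infty)$ is the optimal barrier for a locally bounded rate function $\rho\ge0$, unique up to Lebesgue null sets.
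\end{proposition}

\begin{proof}
Let $r$ range over a compact subset of $I$; all constants below are uniform in $r$. Let $O_j$ be the open disc of radius $a_j=2^{-j}a_0$ centred at $(r,b(r))$, where $a_0$ is small enough that these discs stay in a compact subset of $I\times(0,\infty)$. Let $\eta_j$ be the exit time of $(R,X)$ from $O_j$, and put
\[
\beta_j:=\rho\big((r-a_j,r+a_j)\big),\qquad\Sigma_n:=1+\beta_0+\dots+\beta_n .
\]
The generator of $(R,X)$ is uniformly elliptic on $O_0$, and the region below the graph of $b$ satisfies a uniform exterior ball condition. The usual boundary estimate gives $\P(\eta_j<\tau)\le Ca_n/a_j$ for $j\le n$ and starting points in $O_n$. Tanaka's formula gives $\E\Lambda^\rho_{\eta_j}\le Ca_j\beta_j$ for starting points in $O_j$. By the strong Markov property, for starting points in $O_n$,
\[
1-\E h_0\le\P(\eta_0<\tau)+\E\Lambda^\rho_{\tau\wedge\eta_0}\le Ca_n+C\sum_{j\le n}\frac{a_n}{a_j}\,a_j\beta_j\le Ca_n\Sigma_n .
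\]
By Proposition \ref{prop:diff}, $u^\rho-1\le Ca_n^2\Sigma_n$ on the concentric disc of radius $ca_n$. That disc contains a disc below the graph, with radius comparable to $a_n$ and centre on the vertical line through $r$. Start from this centre and let $\eta$ be the exit time from the small disc. The martingale property and $u^\rho\ge1$ give
\[
\E\big[1-e^{-\Lambda^\rho_\eta}\big]\le Ca_n^2\Sigma_n .
\]
By Brownian scaling in natural scale, there is an integer $i$, independent of $n$, such that with probability at least $1/2$ we have $L^x_\eta\ge a_{n+i}$ for all $|x-r|<a_{n+i}$. Hence $\beta_{n+i}\le Ca_n\Sigma_n$. Since $\Sigma_n\le C(1+n)$, the series $\sum_j\beta_j$ is bounded. Then $\Sigma_n\le C$, and $\beta_j\le Ca_j$ for all $j$, uniformly in $r$. This proves the first claim. The second follows from Theorem \ref{thm:CIR}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

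\subsection{Some Comments on What the Barrier Reveals}
The barrier found in \cite{BDFG} is nonincreasing and continuous. Theorem \ref{thm:CIR} shows that these properties reflect the assumptions made there on $\rho$. Optimality alone imposes nothing on the curve beyond positivity, lower semicontinuity and finiteness at one point. On the other hand, two different rate functions in the class of \cite{BDFG} never have the same barrier.

The law of the exogenous information has to be known. Theorem \ref{thm:CIR} holds for each admissible triple $(k,\theta,\gamma)$, so a given curve is optimal under each of them, for a suitable $\rho$. If $\P$ is read as a pricing measure, the barrier identifies the short rate once the risk premia are given, but it does not identify the premia.

\subsection{On Unbounded Barriers}
In Theorem \ref{thm:CIR} the function $b$ may be unbounded or infinite. For a general filtration, some restriction on growth in time is needed in Theorem \ref{thm:exist}. If $b$ is deterministic and positive and $e^{\lambda b_t}/t^2\to\infty$, then the inequality of Proposition \ref{prop:mom} fails for large $t$. Such a barrier is not the optimal barrier of any $\Delta\in\cD$.

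\subsection{On the Case of Correlated Brownian Motions}
Independence allowed us to fix the paths of $b$ and $\Delta$ while averaging over the surplus, in particular in Lemma \ref{lem:key}. Our results do not cover a discount factor correlated with $B$, and we do not know whether identification holds in that case.

\end{document}
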